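# A Short Proof that the Lau–Kwong Smoothing Preserves Global Minima of Uniformly Continuous Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lau and Kwong smooth a cost function on $\mathbb R^n$ by means of the equation $u_t=\min\{0,\Delta u\}$. For uniformly continuous cost functions, they showed that viscosity subsolutions and supersolutions with linear growth bounds are ordered, that a unique solution of linear growth exists, and that this solution preserves global minima. We prove all of these statements from the definition of a viscosity solution and elementary properties of the heat kernel. No theorem on viscosity solutions is quoted, and neither doubling of variables nor stochastic control is used. An appendix shows that, for the same cost functions, uniqueness holds without any growth condition on the solution.

**Key words:** comparison principle, diffusion equation, global optimization, smoothing method, viscosity solution

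## 1. Introduction

Smoothing methods of global optimization deform a cost function in order to remove its shallow minima. In the diffusion equation method [16] the deformation is the heat flow, which may also displace the global minimum. To prevent this, Lau and Kwong [12] let a cost function $f:\mathbb R^n\to\mathbb R$ evolve by

$$
u_t=\min\{0,\Delta u\}\quad\text{on }(0,T)\times\mathbb R^n,\qquad u(0,\cdot)=f. \tag{1}
$$

Their main result [12, Propositions 3.3–3.7] concerns uniformly continuous $f$ and has three parts. First, subsolutions lie below supersolutions, subject to linear growth bounds. Second, (1) has a unique viscosity solution of linear growth. Third, this solution is nonincreasing in time, stays above the convex envelope of $f$, and retains every global minimum together with its value.

The proof in [12] rests on the comparison theorem of Giga, Goto, Ishii and Sato [9]. Theorems of that kind are obtained by doubling the variables and applying the maximum principle for semicontinuous functions, which in turn depends on Alexandrov's theorem and Jensen's lemma [4]. Existence is then proved by truncating the equation, applying Perron's method, and removing the truncation through half-relaxed limits.

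Other approaches are available because (1) is a Bellman equation. The closest to ours is that of Lions [13], who proved uniqueness for such equations by identifying a viscosity solution with the value function of a stochastic control problem. Nisio [14] built the associated semigroup as a monotone limit. Denk, Kupper and Nendel [5] showed that this construction yields viscosity solutions for bounded uniformly continuous data, while quoting uniqueness from elsewhere. The theory developed in [2,3] avoids viscosity methods, but its comparison principle concerns semigroups rather than semicontinuous viscosity subsolutions and supersolutions. On bounded domains, the equation in (1) or its mirror image appears in [1,15].

The proof given here needs only one maximum principle, the easy one in which one of the two functions is smooth. We construct a single function $u$ that is approached from above by repeated heat flows and from below by smooth subsolutions. The easy principle then places every subsolution below $u$ and every supersolution above it. Existence follows by two short local arguments.

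The individual devices are known. The iteration defining $u$ is the numerical scheme of [12, Equation (8)], and its monotone limit is Nisio's construction. Mollifying a subsolution of a convex equation is a technique of Fleming and Vermes [8] and Krylov [11]; see also [3]. Reducing comparison to the case of a smooth or piecewise smooth competitor is the strategy of Ekren, Touzi and Zhang [6]. The local perturbation in Proposition 3.7 is taken from Ishii's version of Perron's method [10]. Our contribution is to combine them into a complete proof that uses only calculus and the heat kernel.

Section 2 introduces the operator on which the proof is based, and Section 3 contains the proof. Section 4 concludes. Appendix A, which is not used in Section 3, removes the growth condition from the uniqueness statement.

## 2. Heat Diffusion with Stopping

For a continuous function $g$ of polynomial growth, let $\mathcal T_0g=g$ and

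$$
\mathcal T_sg(x)=(4\pi s)^{-n/2}\int_{\mathbb R^n}g(y)\,e^{-\|x-y\|^2/(4s)}\,dy,\qquad s>0.
$$

A function has **linear growth** if its absolute value is at most $K(\|x\|+1)$ for some constant $K$. We use the following textbook properties of the heat kernel.

- **(T1)** $\mathcal T_s$ is linear, preserves order, commutes with translations, and satisfies $\mathcal T_s\mathcal T_r=\mathcal T_{s+r}$. It fixes constants and maps $\|x\|^2$ to $\|x\|^2+2ns$.
- **(T2)** $\mathcal T_sg(x)$ is continuous in $(s,x)$ for $s\geqslant0$, and is a smooth solution of the heat equation for $s>0$. If $g$ has linear growth, so does $\mathcal T_sg$, uniformly for bounded $s$.
- **(T3)** If $g\in C^2$ has bounded second derivatives, then $(\mathcal T_sg-g)/s\to\Delta g$ pointwise as $s\downarrow0$.

Equation (1) chooses at each point between stopping and diffusing, whichever gives the lower value. Over a time step $h$ the corresponding operator is

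$$
\mathcal S_hg=\min\{g,\mathcal T_hg\}.
$$

It preserves order, continuity and linear growth, and it commutes with translations and with the addition of constants. Since $\mathcal S_h^kg$ lies below both $g$ and $\mathcal T_h^kg=\mathcal T_{kh}g$, we have

$$
\mathcal S_h^kg\leqslant\mathcal S_{kh}g\leqslant g. \tag{2}
$$

By (T1), it lowers a concave paraboloid by a constant:

$$
\mathcal S_hp=p-2nCh\qquad\text{for } p(x)=c-C\|x-y\|^2,\quad C\geqslant0. \tag{3}
$$

## 3. Theoretical Study

We first fix the definitions and prove the easy maximum principle. We then construct the function $u$ and derive the main results.

### 3.1. PROBLEM FORMULATION

Let $0<T<\infty$ and $Q=(0,T)\times\mathbb R^n$. We write $u(t)$ for $u(t,\cdot)$.

Throughout, **$f$ is uniformly continuous**. This follows from condition (U2) of [12], and nothing else is assumed. Given $\epsilon>0$, choose $r>0$ such that $|f(x)-f(y)|\leqslant\epsilon$ whenever $\|x-y\|\leqslant r$. A segment of length $d$ can be cut into $\lceil d/r\rceil\leqslant1+\min\{d/r,d^2/r^2\}$ pieces of length at most $r$. Hence $f$ has linear growth and, with $C_\epsilon=\epsilon/r^2$,

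$$
|f(x)-f(y)|\leqslant\epsilon+C_\epsilon\|x-y\|^2\qquad\text{for all }x,y\in\mathbb R^n. \tag{4}
$$

DEFINITION 3.1. A **subsolution** of (1) is an upper semicontinuous function $\mu:[0,T)\times\mathbb R^n\to\mathbb R$ with $\mu(0)\leqslant f$ such that, for every $C^2$ function $\phi$,

$$
\phi_t\leqslant\min\{0,\Delta\phi\} \tag{5}
$$

at each local maximum of $\mu-\phi$ in $Q$. A **supersolution** is a lower semicontinuous function $\omega$ with $\omega(0)\geqslant f$ such that the reverse of (5) holds at each local minimum of $\omega-\phi$ in $Q$. A **viscosity solution** is a function that is both.

This is the definition used in [12]. By multiplying by a cutoff, we may use test functions defined only near the point in question. We call $\mu$ **admissible** if $\mu\leqslant K(\|x\|+1)$ for some $K$, and $\omega$ admissible if $\omega\geqslant-K(\|x\|+1)$ for some $K$.

A **classical subsolution** is a $C^2$ function satisfying (5) pointwise, and a **classical supersolution** is one satisfying the reverse inequality. These two terms imply no initial condition. If $v$ is a classical subsolution, then (5) holds at every interior local maximum of $v-\phi$, because $\phi_t=v_t$ and $\Delta\phi\geqslant\Delta v$ there.

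### 3.2. COMPARISON WITH SMOOTH FUNCTIONS

LEMMA 3.2. *Let $0\leqslant a<T$. Let $\phi$ be continuous with linear growth on $[a,T)\times\mathbb R^n$, and $C^2$ for $t>a$.*

(i) *If $\phi$ is a classical supersolution and $\mu$ is an admissible subsolution with $\mu(a)\leqslant\phi(a)$, then $\mu\leqslant\phi$ for $a\leqslant t<T$.*

(ii) *If $\phi$ is a classical subsolution and $\omega$ is an admissible supersolution with $\phi(a)\leqslant\omega(a)$, then $\phi\leqslant\omega$ for $a\leqslant t<T$.*

*Proof.* The positive function $b=\|x\|^2+2nt+1/(T-t)$ satisfies $b_t>\Delta b\geqslant0$.

Suppose (i) fails. For small $\eta>0$, the upper semicontinuous function $\mu-\phi-\eta b$ is positive somewhere. It is negative at $t=a$ and tends uniformly to $-\infty$ as $\|x\|\to\infty$ or $t\to T$. It therefore attains its maximum at a point with $a<t<T$. At that point,

$$
\phi_t+\eta b_t\leqslant\min\{0,\Delta\phi+\eta\Delta b\}\leqslant\min\{0,\Delta\phi\}+\eta\Delta b\leqslant\phi_t+\eta\Delta b,
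$$

which contradicts $b_t>\Delta b$.

If (ii) fails, then $\omega-\phi+\eta b$ likewise has an interior minimum. There we obtain the same contradiction from

$$
\phi_t-\eta b_t\geqslant\min\{0,\Delta\phi-\eta\Delta b\}\geqslant\min\{0,\Delta\phi\}-\eta\Delta b\geqslant\phi_t-\eta\Delta b. \qquad\square
$$

LEMMA 3.3. *Let $\mu$ be an admissible subsolution, and let $g$ be continuous with linear growth. If $\mu(a)\leqslant g$, then $\mu(t)\leqslant\mathcal S_{t-a}g$ for $a\leqslant t<T$.*

*Proof.* For $0<\theta\leqslant1$, the function $\phi(t)=\mathcal T_{\theta(t-a)}g$ satisfies $\phi_t=\theta\Delta\phi\geqslant\min\{0,\Delta\phi\}$. By Lemma 3.2(i), $\mu(t)\leqslant\mathcal T_{\theta(t-a)}g$. Taking $\theta=1$ gives $\mu(t)\leqslant\mathcal T_{t-a}g$, and letting $\theta\downarrow0$ gives $\mu(t)\leqslant g$. □

### 3.3. CONSTRUCTION OF THE SMOOTHED FUNCTIONS

For $h\in D=\{1,\tfrac12,\tfrac14,\dots\}$ and $t\geqslant0$, define

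$$
u^h(t)=\mathcal S_h^{\lfloor t/h\rfloor}f.
$$

LEMMA 3.4. *As $h\downarrow0$ in $D$, the functions $u^h$ decrease to a uniformly continuous function $u$ on $[0,\infty)\times\mathbb R^n$. The limit has linear growth on $[0,T)\times\mathbb R^n$ and satisfies $u(0)=f$ and*

$$
u(t+s)\leqslant\mathcal S_su(t)\qquad\text{for }t\geqslant0,\ s\in D. \tag{6}
$$

*Proof.* By (2), $\mathcal S_h^2g\leqslant\mathcal S_{2h}g$ and $\mathcal S_hg\leqslant g$. Since $\lfloor t/h\rfloor\geqslant2\lfloor t/(2h)\rfloor$, it follows that $u^h\leqslant u^{2h}$.

Put $f_k=\mathcal S_h^kf$. Inequality (4) says that $f(\cdot+z)\leqslant f+\epsilon+C_\epsilon\|z\|^2$ for every $z$. Applying $\mathcal S_h^k$ shows that $f_k$ also satisfies (4). In particular, $f_k$ lies above the paraboloid $f_k(y)-\epsilon-C_\epsilon\|\cdot-y\|^2$. For $l\geqslant k$, we apply $\mathcal S_h^{l-k}$ and use (3) to get

$$
f_l(x)\geqslant f_k(y)-\epsilon-C_\epsilon\big(\|x-y\|^2+2n(l-k)h\big).
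$$

In the other direction, $f_l(x)\leqslant f_k(x)\leqslant f_k(y)+\epsilon+C_\epsilon\|x-y\|^2$. The case $k=0$ shows that the limit $u$ is finite. Letting $h\downarrow0$ gives

$$
|u(t,x)-u(t',y)|\leqslant\epsilon+C_\epsilon\big(\|x-y\|^2+2n|t-t'|\big). \tag{7}
$$

As $\epsilon$ is arbitrary, $u$ is uniformly continuous. Clearly $u(0)=f$, and by (7) the difference $u-f$ is bounded for $t\leqslant T$, which gives linear growth.

Finally, for $h\leqslant s$ in $D$, (2) gives $u^h(t+s)=\mathcal S_h^{s/h}u^h(t)\leqslant\mathcal S_su^h(t)$. Monotone convergence yields (6). □

Relation (6) is a pair of linear inequalities, so it survives averaging. This is what replaces the doubling of variables.

LEMMA 3.5. *There are classical subsolutions $v^\delta$ on $Q$, continuous with linear growth on $[0,T)\times\mathbb R^n$, such that $v^\delta\leqslant u$ and $v^\delta\to u$ uniformly as $\delta\downarrow0$.*

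*Proof.* Take a smooth $\rho\geqslant0$ with integral one and compact support in $(0,1)\times\mathbb R^n$, and put

$$
w(t,x)=\iint\rho(r,y)\,u(t+\delta r,x+\delta y)\,dr\,dy.
$$

Then $w$ is continuous for $t\geqslant0$ and smooth for $t>0$. By (7), $\sup|w-u|$ is finite and tends to zero with $\delta$. Also by (7), the derivatives

$$
w_{x_ix_j}(t,x)=\delta^{-2}\iint\rho_{y_iy_j}(r,y)\,\big[u(t+\delta r,x+\delta y)-u(t,x)\big]\,dr\,dy
$$

are bounded. Averaging (6) and using Fubini's theorem, we find

$$
w(t+s)\leqslant w(t)\quad\text{and}\quad w(t+s)\leqslant\mathcal T_sw(t)\qquad\text{for }s\in D.
$$

Subtract $w(t)$, divide by $s$ and let $s\downarrow0$. By (T3), $w_t\leqslant0$ and $w_t\leqslant\Delta w$. Thus $v^\delta=w-\sup|w-u|$ has the required properties. □

### 3.4. MAIN RESULTS

In this subsection $u$ denotes the function constructed in Lemma 3.4. The first result contains Proposition 3.3 of [12].

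PROPOSITION 3.6 (Comparison). *Let $f$ be uniformly continuous. If $\mu$ is an admissible subsolution and $\omega$ is an admissible supersolution of (1), then $\mu\leqslant u\leqslant\omega$ on $[0,T)\times\mathbb R^n$.*

*Proof.* Lemma 3.3 and induction give $\mu(kh)\leqslant\mathcal S_h^kf$ whenever $kh<T$. One more application gives $\mu(t)\leqslant\mathcal S_h^kf$ for $kh\leqslant t<T$. Hence $\mu\leqslant u^h$ for every $h\in D$, and so $\mu\leqslant u$.

Since $v^\delta(0)\leqslant f\leqslant\omega(0)$, Lemma 3.2(ii) gives $v^\delta\leqslant\omega$. Letting $\delta\downarrow0$ gives $u\leqslant\omega$. □

Next we recover Proposition 3.4 of [12].

PROPOSITION 3.7 (Existence and uniqueness). *Let $f$ be uniformly continuous. Then $u$ is a continuous viscosity solution of (1) with linear growth, and it is the only viscosity solution with linear growth.*

*Proof.* Uniqueness follows from Proposition 3.6. In view of Lemma 3.4, it remains to check the two viscosity inequalities. Write $z=(t,x)$.

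Let $u-\phi$ have a local maximum at $z_0\in Q$. After adding $\|z-z_0\|^4$ to $\phi$, we may assume that $z_0$ is the only maximum point in a small closed ball $B\subset Q$ centered at $z_0$. By uniform convergence, maximum points $z_\delta$ of $v^\delta-\phi$ over $B$ tend to $z_0$. For small $\delta$ they are interior, so (5) holds at $z_\delta$. By continuity it holds at $z_0$. Thus $u$ is a subsolution.

Now let $u-\phi$ have a local minimum at $z_0\in Q$, and suppose that $\phi_t<\min\{0,\Delta\phi\}$ there. Subtract $\|z-z_0\|^4$ from $\phi$, and add a constant so that $\phi(z_0)=u(z_0)$. On a small closed ball $B\subset Q$ centered at $z_0$, the function $\phi$ is a classical subsolution, and $\phi+\eta<u$ on $\partial B$ for some $\eta>0$. Define

$$
\mu=\max\{u,\phi+\eta\}\ \text{ in }B,\qquad\mu=u\ \text{ outside }B.
$$

This function is continuous, has linear growth, and satisfies $\mu(0)=f$. Let $\mu-\psi$ have a local maximum at $z\in Q$, where $\psi\in C^2$. If $\mu(z)=u(z)$, then $u-\psi$ has a local maximum at $z$. Otherwise $z$ is interior to $B$, and $\phi-\psi$ has a local maximum at $z$. In both cases $\psi$ satisfies (5) at $z$.

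So $\mu$ is an admissible subsolution with $\mu(z_0)=u(z_0)+\eta$, contrary to Proposition 3.6. Thus $u$ is a supersolution. □

The last result contains Propositions 3.5–3.7 of [12].

PROPOSITION 3.8 (Monotonicity and preservation of global minima). *Let $f$ be uniformly continuous and $0\leqslant t_1<t_2<T$. For every convex function $c:\mathbb R^n\to\mathbb R$ with $c\leqslant f$, and in particular for the convex envelope of $f$ when it exists,*

$$
c\leqslant u(t_2)\leqslant u(t_1)\leqslant f. \tag{8}
$$

*Every global minimum $x^*$ of $u(t_1)$ is a global minimum of $u(t_2)$, and $u(t_2,x^*)=u(t_1,x^*)$.*

*Proof.* Lemma 3.3 with $\mu=u$ and $g=u(a)$ shows that $u$ is nonincreasing in time. Every affine function $\ell\leqslant f$ is a classical subsolution, so $\ell\leqslant u$ by Lemma 3.2(ii). Since $c$ is the supremum of its affine minorants, (8) follows.

Let $x^*$ be a global minimum of $u(t_1)$. The constant $c=u(t_1,x^*)$ satisfies $c\leqslant u(t_1)\leqslant f$. By (8), $u(t_2)\geqslant c$ everywhere, while $u(t_2,x^*)\leqslant u(t_1,x^*)=c$. □

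*Remark 3.1.* The last proof uses only Lemmas 3.2 and 3.3. If a solution of linear growth is taken as given, preservation of global minima therefore needs neither Section 3.3 nor the full comparison principle.

*Remark 3.2.* The function $u$ does not depend on $T$, so it solves (1) for all positive times. If $f$ is bounded below, (8) shows that the linear growth bound is also independent of $T$.

## 4. Conclusion

For uniformly continuous cost functions, we have obtained the comparison, existence, uniqueness and preservation results of Lau and Kwong from one elementary maximum principle. The reason this suffices is that subsolutions obey two linear inequalities, which can be both iterated and averaged. The proof also shows that the iteration $g\mapsto\mathcal S_hg$, derived formally in [12], converges monotonically to the viscosity solution along dyadic step sizes.

## Appendix A. Uniqueness without a Growth Condition

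In [12], uniqueness is deduced from comparison and is thus established among solutions of linear growth. The wording of Proposition 3.4 there can also be read as asserting uniqueness among all viscosity solutions. We prove this stronger statement as well. It is an analogue of Widder's theorem for the heat equation [17], and the barrier in Part III is the classical one [7, Section 2.3].

PROPOSITION A.1. *Let $f$ be uniformly continuous. Every viscosity solution $U$ of (1), whatever its growth, equals $u$.*

*Proof.* We use a local form of Lemma 3.2. Let $B$ be a closed ball in $\mathbb R^n$ and $0\leqslant a<\tau<T$. Let $\phi$ be continuous on $[a,\tau]\times B$ and a classical supersolution in its interior. If $U\leqslant\phi$ on the bottom and side of this cylinder, then $U\leqslant\phi$ throughout it. The corresponding statement holds for classical subsolutions. The proof is that of Lemma 3.2 with $b=1/(\tau-t)$, extended to $t=\tau$ by continuity.

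*Part I.* We show that $U\leqslant u$. Fix $0\leqslant a<\tau<T$, $y\in\mathbb R^n$ and $\epsilon>0$, and let $B$ be the closed unit ball about $y$. For large $C$, the classical supersolution $U(a,y)+\epsilon+C\|x-y\|^2$ lies above $U$ on the bottom and side of $[a,\tau]\times B$. Hence $U(\tau,y)\leqslant U(a,y)+\epsilon$.

It follows that $U$ is nonincreasing in time, and so $U\leqslant f$. Thus $U$ is an admissible subsolution, and Proposition 3.6 gives $U\leqslant u$.

*Part II.* Fix $0<t_1<t_2<T$ and a function $v=v^\delta$ from Lemma 3.5. We bound the continuous function

$$
W(x)=\max_{0\leqslant t\leqslant t_1}\max\{0,v(t,x)-U(t,x)\}.
$$

Since $v\leqslant f$, Part I gives $0\leqslant W\leqslant f-U(t_1)$. Lemma 3.3, applied to $g_j=\max\{U(t_1),-j\}$, gives $\mathcal T_{t_2-t_1}g_j(0)\geqslant U(t_2,0)$. Letting $j\to\infty$, we obtain by monotone convergence

$$
\int_{\mathbb R^n}W(x)\,e^{-\kappa\|x\|^2}dx<\infty,\qquad\kappa=\frac1{4(t_2-t_1)}. \tag{9}
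$$

Let $B$ be a closed ball with center $y$. Let $H\geqslant0$ be the harmonic function in $B$ with boundary values $W$, given by the Poisson integral. Then $v-H$ is a classical subsolution lying below $U$ on the bottom and side of $[0,t_1]\times B$. Hence $W(y)\leqslant H(y)$, and $H(y)$ is the mean of $W$ over $\partial B$.

Integrating over radii shows that $W(y)$ is at most the mean of $W$ over the unit ball about $y$. On that ball $\|x\|^2\leqslant2\|y\|^2+2$, so (9) yields a constant $C$ such that

$$
W(y)\leqslant Ce^{2\kappa\|y\|^2}\qquad\text{for all }y\in\mathbb R^n. \tag{10}
$$

*Part III.* Suppose that $v(a)\leqslant U(a)$, where $0\leqslant a<\tau\leqslant t_1$ and $\tau-a<1/(8\kappa)$. On $[a,\tau)\times\mathbb R^n$ the positive function

$$
b(t,x)=t+(\tau-t)^{-n/2}\exp\frac{\|x\|^2}{4(\tau-t)}
$$

satisfies $b_t=1+\Delta b$ and $\Delta b>0$. By (10), for every $\eta>0$ the function $U-v+\eta b$ tends uniformly to $+\infty$ as $\|x\|\to\infty$ or $t\to\tau$. The proof of Lemma 3.2(ii) therefore applies with this $b$, and gives $v\leqslant U$ on $[a,\tau]\times\mathbb R^n$.

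Starting from $a=0$, finitely many such steps reach $t_1$. Letting $\delta\downarrow0$ gives $u\leqslant U$ for $t\leqslant t_1$. Since $t_1<T$ was arbitrary, $U=u$. □
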